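\documentclass[10pt]{article}
\usepackage[top=0.9in,bottom=1.1in,left=1.05in,right=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assu}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\rmD}{\mathrm{D}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\vc}{vc}

\begin{document}

\title{An inverse theorem for dimension-free metrics\\ and rotation-invariant learning}
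\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which test functions can appear in a probability metric whose empirical convergence escapes the curse of dimensionality. Han, Hu and Long obtained such metrics from function classes with Rademacher complexity $O(n^{-1/2})$. We prove that if such a class is invariant under rotations, then each of its members is within $O(k^{-1/2})$, uniformly on bounded sets, of a function of $k$ linear forms and the Euclidean norm. The rate is optimal, the constants do not depend on the dimension, and no regularity beyond Borel measurability is assumed. The result follows from a geometric theorem on commuting reflections. Three further results are proved: 1. A target that a rotation-invariant algorithm learns to accuracy $\eps$ from $n$ samples, under every input distribution, is uniformly $O(\eps)$-close to a function of $O(n)$ linear forms and the norm; 2. A Borel set whose rotations have VC dimension $n$ is radial outside a subspace of dimension $O(n)$; 3. In classes stable under linear contractions, every test function is exactly a 1-Lipschitz function of $Sx$, where the Frobenius norm of $S$ is at most the Rademacher constant. It follows that, on the unit ball, the supremum of the metrics given by these last classes is polynomially equivalent to the subspace robust Wasserstein distance.
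\end{abstract}

\section{Introduction}

The empirical measure of $n$ independent samples in $\RR^d$ converges in the Wasserstein metric at a rate that is in general no better than $n^{-1/d}$ \cite{dudley,fg}. This curse of dimensionality (CoD) carries over to the usual estimates for particle systems and mean-field games. Han, Hu and Long \cite{hhl} avoid it by using integral probability metrics
\[
\rmD_\Phi(\mu,\nu)=\sup_{f\in\Phi}\Big|\int f\ud(\mu-\nu)\Big|
\]
whose test class satisfies, for every list of points $\mc X=(x^1,\dots,x^n)$, repetitions allowed,
\begin{equation}\label{eq:rad}
\Rad_n(\Phi,\mc X):=\frac1n\EE\sup_{f\in\Phi}\Big|\sum_{i=1}^n\xi_if(x^i)\Big|\le\frac{A_3}{n}\sqrt{\sum_{i=1}^n(1+\|x^i\|^2)}.
\end{equation}
Here the $\xi_i$ are independent uniform signs. From \eqref{eq:rad} and a uniform Lipschitz bound, they derive dimension-free rates for empirical measures, McKean--Vlasov systems and approximate Nash equilibria.

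The reach of this theory depends on which functions are compatible with \eqref{eq:rad}. The examples in \cite{hhl} come from kernel methods and neural networks, and the bound is checked separately for each model. The theory of function spaces for machine learning \cite{bach,emw} proceeds in the same way, proving a Monte Carlo rate of approximation and a Monte Carlo rate of estimation one architecture at a time. It is well understood that dependence on a few unknown directions helps to overcome the CoD \cite{bach}. One would like to know whether any other structure can do so.

We show that, in the absence of a preferred coordinate system, the only other such structure is dependence on the norm. If $\Phi$ is invariant under rotations and satisfies \eqref{eq:rad}, then for every $f\in\Phi$ and $k\ge1$ there are a subspace $E$ of dimension at most $k$ and a function $g$ with
\begin{equation}\label{eq:main}
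\big|f(x)-g\big(P_Ex,\|x-P_Ex\|\big)\big|\le\frac{CA_3}{\sqrt k}\sqrt{1+\|x\|^2},\qquad\forall x\in\RR^d,
\end{equation}
where $C$ is an absolute constant. Thus the rate of estimation in the number of samples forces the same rate of approximation in the number of directions. Some invariance is clearly needed, because a class consisting of one arbitrary Lipschitz function satisfies \eqref{eq:rad}. Uniform convergence is not needed: a conclusion of the same kind holds for any single target that a rotation-invariant algorithm learns under all input distributions.

The closest earlier results are lower bounds for invariant algorithms. Ng \cite{ng} proved that they need order $d$ samples to learn a coordinate half-space, and Li, Zhang and Arora \cite{lza} exhibited a quadratic target that needs order $d^2$; see also \cite{wv}. For fixed input distributions, limitations of invariant kernels and of noisy gradient descent are proved in \cite{dwy,ab}. We use the indistinguishability argument of this literature. The new difficulty is to construct a hard distribution for an arbitrary function, knowing only that it has no low-dimensional approximation. Functions of few linear forms are also called linear juntas and are studied in \cite{dmn}. The shattering properties of orbits under large isometry groups are treated qualitatively in \cite{iba}. For a finite group, the teaching bound of \cite{hwlw} implies that a set whose translates have VC dimension $n$ is preserved by the stabilizer of $O(n^2)$ points. For the orthogonal group we obtain a linear bound, valid for functions with values in any metric space.

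Two other lines of work are relevant. For specific network architectures, Frobenius norm bounds give size-independent sample complexity, while spectral norm bounds in general do not \cite{grs,vss}. Our factorization theorem is a converse that does not refer to an architecture. Projection-based transport distances \cite{pc,nwr} are another way around the CoD, and sharp or nearly sharp rates and comparisons are known for their max-sliced versions \cite{boe,nws}. Those results concern particular metrics, whereas we start from the condition \eqref{eq:rad}.

\medskip
The paper contains the following results:
\begin{enumerate}
\item A Borel map that is stable on average under any $N$ commuting reflections, in the sense of Definition~\ref{def:cube}, is uniformly close to a function of $O(N)$ linear forms and the norm (Theorem~\ref{thm:cube});
\item Rotation-invariant test classes satisfy \eqref{eq:main}, and this rate is optimal. The number of directions is also at most linear in the fat-shattering dimension (Theorem~\ref{thm:class});
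\item The same structure is necessary for distribution-free learning by any rotation-invariant algorithm. In particular, every concept that is not almost everywhere radial requires order $d$ samples (Theorem~\ref{thm:learn});
\item For classes stable under linear contractions, every test function factors exactly as $g(Sx)$ with $\Lip(g)\le1$ and $\|S\|_F\le A_3$ (Theorem~\ref{thm:factor}). This determines, up to a power, how well such metrics can separate two given measures on the unit ball (Theorem~\ref{thm:srw}).
\end{enumerate}

\medskip
{\bf\noindent Notations.}
The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. We write $\preceq$ for the order on symmetric matrices, $e_i$ for the coordinate vectors, $P_E$ for the orthogonal projection onto a linear subspace $E$, and $\mc W_p$ for the $p$-Wasserstein metric. All elements of $O(d)$, including reflections, are called rotations. The letter $C$ denotes an absolute constant that may change between occurrences. Numerical constants have not been optimized.

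\section{An Inverse Theorem for Commuting Reflections}\label{sec:cube}

Let $(\mc Y,\rho)$ be a metric space and let $f:\RR^d\to\mc Y$ be a Borel map. For real-valued functions, $\rho$ is the usual distance unless we say otherwise.

\begin{defn}[oscillation]
For a subspace $E\subset\RR^d$, let $\pi_E(x)=(P_Ex,\|x-P_Ex\|)$ and
\[
\osc_E(f)=\sup\{\rho(f(x),f(y)):\pi_E(x)=\pi_E(y)\}.
\]
\end{defn}

Fix a unit vector $e\perp E$, or $e=0$ if $E=\RR^d$. Then
\begin{equation}\label{eq:g}
g(p,t):=f(p+te)\quad\text{satisfies}\quad \rho\big(f(x),g(\pi_E(x))\big)\le\osc_E(f),\qquad\Lip(g)\le\Lip(f).
\end{equation}
So a small oscillation is the same as a good uniform approximation by a function of $P_Ex$ and $\|x\|$.

\begin{defn}[cube]\label{def:cube}
An \emph{$N$-cube} is a list of vectors $(c_i,u_i)_{i=1}^N$ in $\RR^d$ such that $u_i\cdot u_j=0$ for $i\ne j$ and $u_i\cdot c_j=0$ for all $i,j$. We put
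\[
\kappa_N(f)=\sup_{N\text{-cubes}}\ \frac1N\sum_{i=1}^N\rho\big(f(c_i+u_i),f(c_i-u_i)\big).
\]
\end{defn}

The reflection along $u_i$ exchanges the two points $c_i\pm u_i$ and fixes $c_j\pm u_j$ for $j\ne i$. Hence, for each $s\in\{-1,1\}^N$, there is a rotation $U_s$ with
\begin{equation}\label{eq:Us}
U_s(c_i+u_i)=c_i+s_iu_i,\qquad1\le i\le N.
\end{equation}
For this reason $\kappa_N$ is bounded by the usual measures of statistical complexity, as we shall see in Sections~\ref{sec:class} and~\ref{sec:learn}.

\begin{thm}\label{thm:cube}
For every $N\ge1$ there is a subspace $E\subset\RR^d$ such that
\[
\dim E\le11000\,N,\qquad\osc_E(f)\le405\,\kappa_N(f).
\]
\end{thm}

\begin{rem}
If no such subspace exists, a greedy construction gives pairs $(x_i,y_i)$ on which $f$ differs, with $x_i-y_i$ orthogonal to all \emph{earlier} points. A cube also requires orthogonality to the later points. Since $f$ has no modulus of continuity, approximate orthogonality does not help directly. We instead choose all pairs at once by a fixed point argument, and then join the points $x_i$ to the points $y_i$ through a bounded number of exact cubes.
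\end{rem}

In the rest of this section we assume that $\kappa:=\kappa_N(f)$ is finite. Let $\mc H$ be the set of functions on the unit sphere of the form $h(x)=\rho(f(rx),y_0)$, with $r>0$ and $y_0\in\mc Y$. Rescaling each pair $(c_i,u_i)$ separately preserves cubes. Therefore, for any $h_1,\dots,h_N\in\mc H$ and any $N$-cube with $\|c_i\pm u_i\|=1$,
\begin{equation}\label{eq:H}
\sum_{i=1}^N|h_i(c_i+u_i)-h_i(c_i-u_i)|\le N\kappa.
\end{equation}
Two points of equal norm can be written as $c\pm u$ with $c\perp u$, and this pair can be completed to an $N$-cube by zero vectors. Hence each $h\in\mc H$ is bounded.

\subsection{Moves Inside the Unit Ball}

For a proper subspace $W$, a function $h\in\mc H$ and a point $a\in W$ with $\|a\|\le1$, define
\[
h^W(a)=\EE\,h\big(a+\sqrt{1-\|a\|^2}\,\theta\big),
\]
where $\theta$ is uniform on the unit sphere of $W^\perp$. Note that $h^W=h$ on the unit sphere of $W$.

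\begin{lem}\label{lem:move}
Assume that $\dim W^\perp\ge N+1$.
\begin{enumerate}
\item[(a)] Let $B:\RR^N\to W$ be linear with $\|B\|<1$, and let $m_i\in W$ and $t_i\ge0$ satisfy
\begin{equation}\label{eq:adm}
m_i\T(I-BB\T)^{-1}m_i+t_i^2\le1,\qquad1\le i\le N.
\end{equation}
Then, for any $h_1,\dots,h_N\in\mc H$,
\[
\sum_{i=1}^N\big|h_i^W(m_i+t_iBe_i)-h_i^W(m_i-t_iBe_i)\big|\le N\kappa.
\]
\item[(b)] Let $t>0$ and $a,b\in W$ satisfy $\|a\|^2,\|b\|^2\le1-2t^2$ and $\|a-b\|\le2t^2/\sqrt N$. Then $|h^W(a)-h^W(b)|\le\kappa$ for every $h\in\mc H$.
\end{enumerate}
\end{lem}

\begin{proof}
For claim (a), we use the standard dilation of a contraction to an isometry. Let $R=(I-BB\T)^{1/2}$, acting on $W$. In the space $G=W\oplus\RR^N\oplus\RR$, put
\[
c_i=(R^{-1}m_i,0,s_i),\qquad u_i=(0,t_ie_i,0),
\]
where $s_i$ is chosen, using \eqref{eq:adm}, so that $\|c_i\pm u_i\|=1$. These vectors satisfy the orthogonality relations of a cube.

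The map $\iota w=(Rw,B\T w,0)$ is an isometry of $W$ into $G$. Since $\dim G\le d$, there is a linear isometry $\Theta:G\to\RR^d$ with $\Theta\iota w=w$ for $w\in W$. Then $\Theta z\cdot w=z\cdot\iota w$, that is, $P_W\Theta=\iota\T$. In particular,
\[
P_W\Theta(c_i\pm u_i)=m_i\pm t_iBe_i.
\]
Let $O$ be Haar distributed on the group of rotations that fix $W$ pointwise. Then $(O\Theta c_i,O\Theta u_i)_i$ is always a cube, and $\EE\,h_i(O\Theta(c_i\pm u_i))=h_i^W(m_i\pm t_iBe_i)$. Taking expectations in \eqref{eq:H} proves the claim.

For claim (b), take $h_i=h$, $m_i=(a+b)/2$, $t_i=t$ and $Be_i=(a-b)/(2t)$ for all $i$. Then $\|B\|\le t<1$, and \eqref{eq:adm} holds because $(1-2t^2)/(1-t^2)\le1-t^2$.
\end{proof}

\subsection{Selection of Well-Conditioned Pairs}

We use two published results.
\begin{enumerate}
\item[(MSS)] \cite[Theorem 1.4]{mss}. Let $v_1,\dots,v_m$ be independent, finitely supported random vectors with $\sum_i\EE v_iv_i\T\preceq I$ and $\EE\|v_i\|^2\le\delta$. Then $\|\sum_iv_iv_i\T\|\le(1+\sqrt\delta)^2$ with positive probability. (The source assumes $\sum_i\EE v_iv_i\T=I$, which is arranged by adding short deterministic vectors.)
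\item[(RI)] The restricted invertibility theorem of \cite{bt}, in the form of \cite{ss} with parameter $1/2$. For every nonzero matrix $L$ with $m$ columns, there is a set $\mc I$ of at least $\lfloor\|L\|_F^2/(4\|L\|^2)\rfloor$ indices such that $\|La\|^2\ge\|L\|_F^2\|a\|^2/(4m)$ for all vectors $a$ supported in $\mc I$.
\end{enumerate}
The normalization in the next proof is a regularized form of those of Tyler \cite{tyler} and Forster \cite{forster}. Here the distribution being normalized is itself part of the fixed point.

\begin{lem}\label{lem:select}
Let $M=72^2N$ and $\eta>0$. Let $\mc K$ be a set of pairs $(x,y)$ of unit vectors with $\|x-y\|\ge\eta$. Assume that every subspace of dimension at most $2M$ is orthogonal to $x-y$ for some $(x,y)\in\mc K$. Then there are pairs $(x_i,y_i)\in\mc K$ and numbers $t_i>0$, $1\le i\le N$, such that the matrices $X$ and $Y$ with columns $x_i/t_i$ and $y_i/t_i$, and their difference $V=X-Y$, satisfy
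\begin{equation}\label{eq:select}
X\T X\succ4I,\qquad Y\T Y\succ4I,\qquad\|V\|<40,\qquad\|V\T x_i\|,\ \|V\T y_i\|<320\,t_i.
\end{equation}
\end{lem}

\begin{proof}
The inequalities \eqref{eq:select} are strict, so they survive a small perturbation of the pairs. We may thus replace $\mc K$ by its closure and assume that it is compact. The hypothesis forces $d>2M$.

\medskip
\noindent\textbf{Step 1: A fixed point.}
Let $\mc C$ be the compact convex set of matrices $\Sigma\succeq0$ with $\tr\Sigma\le8M/\eta^2$. For $\Sigma\in\mc C$, let $\lambda(\Sigma)$ be its $(2M+1)$-th largest eigenvalue, and define
\begin{gather*}
J_\Sigma=(I+\Sigma)^{-1/2},\qquad D_\Sigma(x,y)^2=\max\big\{\|J_\Sigma x\|^2+\|J_\Sigma y\|^2,\ \eta^2/4\big\},\\
\mc K(\Sigma)=\big\{(x,y)\in\mc K:(\Sigma-\lambda(\Sigma)I)_+(x-y)=0\big\}.
\end{gather*}
The positive part $(\Sigma-\lambda(\Sigma)I)_+$ is continuous in $\Sigma$ and has rank at most $2M$. So $\mc K(\Sigma)$ is nonempty and the map $\Sigma\mapsto\mc K(\Sigma)$ has a closed graph. Put
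\[
\Gamma(\Sigma)=\operatorname{conv}\Big\{M\,\frac{xx\T+yy\T}{D_\Sigma(x,y)^2}:(x,y)\in\mc K(\Sigma)\Big\}\subset\mc C.
\]
The values of $\Gamma$ are nonempty, convex and compact. Its graph is closed, by Carath\'eodory's theorem and the compactness of $\mc K$. Kakutani's theorem gives $\Sigma\in\Gamma(\Sigma)$. In other words, writing $J=J_\Sigma$ and $D=D_\Sigma(x,y)$, there is a finitely supported random pair $(x,y)\in\mc K(\Sigma)$ with
\begin{equation}\label{eq:fix}
\Sigma=M\,\EE\,\frac{xx\T+yy\T}{D^2}.
\end{equation}

\noindent\textbf{Step 2: Properties of the pairs.}
By \eqref{eq:fix}, $\tr(\Sigma(I+\Sigma)^{-1})=\tr(J\Sigma J)\le M$. Each eigenvalue of $\Sigma$ that is at least $1$ contributes at least $1/2$ to this trace, so $\lambda(\Sigma)<1$. Let $Q$ be the spectral projection of $\Sigma$ for the interval $[0,1]$. It commutes with $J$, and $Q/2\preceq J^2Q\preceq Q$.

For $(x,y)\in\mc K(\Sigma)$ we have $Q(x-y)=x-y$. Hence $(I-Q)x=(I-Q)y$, and $q:=\|Qx\|=\|Qy\|\ge\eta/2$. With $\alpha=\|J(I-Q)x\|^2$, both $\|Jx\|^2$ and $\|Jy\|^2$ lie in $[\alpha+q^2/2,\,\alpha+q^2]$. It follows that
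\begin{equation}\label{eq:D}
D^2=\|Jx\|^2+\|Jy\|^2,\qquad\|Qx\|=\|Qy\|\le D,\qquad\|Jx\|^2,\ \|Jy\|^2\ge D^2/3.
\end{equation}

\noindent\textbf{Step 3: Sparsification.}
Consider the random unit vector $\zeta=(Jx,Jy)/D\in\RR^{2d}$. For $p,p'\in\RR^d$, \eqref{eq:fix} and $J\Sigma J\preceq I$ give
\[
M\,\EE\big(\zeta\cdot(p,p')\big)^2\le2M\,\EE\frac{(Jx\cdot p)^2+(Jy\cdot p')^2}{D^2}\le2\big(\|p\|^2+\|p'\|^2\big).
\]
Apply (MSS) to $M$ independent copies of $\zeta/\sqrt2$, with $\delta=1/2$. We obtain pairs $(x_i,y_i)\in\mc K(\Sigma)$, $1\le i\le M$, with weights $D_i$, such that
\begin{equation}\label{eq:bessel}
\Big\|\sum_{i=1}^M\zeta_i\zeta_i\T\Big\|\le3+2\sqrt2<6.
\end{equation}
The matrix with columns $Jx_i/D_i$ has squared norm at most $6$, and by \eqref{eq:D} its columns have squared length at least $1/3$. By (RI), some $M/72$ of these columns have a Gram matrix $\succeq I/12$. Apply (RI) again to the corresponding columns $Jy_i/D_i$. This leaves $N$ indices, relabeled $1,\dots,N$, for which both Gram matrices are $\succeq I/12$.

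Put $t_i=D_i/8$. As $\|J\|\le1$, both $X\T X$ and $Y\T Y$ are $\succeq\frac{64}{12}I\succ4I$. Testing \eqref{eq:bessel} on vectors $(p,-p)$ gives $\|JV\|^2\le64\cdot12$. Since $V=QV$, we get $\|V\|^2\le2\|JV\|^2<40^2$. Finally, $\|V\T x_i\|=\|V\T Qx_i\|<40D_i=320t_i$ by \eqref{eq:D}, and likewise for $y_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cube}}

If $d\le11000N$, take $E=\RR^d$. Otherwise $d\ge2M+N+1$, where $M=72^2N$.

\medskip
\noindent\textbf{Step 1: Pairs at distance at least $\eta$.}
We claim that for every $\eta>0$ there is a subspace $E_\eta$ of dimension at most $2M$ such that, for all $h\in\mc H$ and all unit vectors $x,y$,
\begin{equation}\label{eq:eta}
x-y\perp E_\eta,\quad\|x-y\|\ge\eta\quad\Longrightarrow\quad|h(x)-h(y)|\le202\kappa.
\end{equation}
Suppose not. Then Lemma~\ref{lem:select} applies to the set of pairs with $\|x-y\|\ge\eta$ and $|h(x)-h(y)|>202\kappa$ for some $h\in\mc H$. Let $x_i,y_i,t_i$ be given by the lemma, and let $h_i$ be the corresponding functions. Let $W$ be the span of all $x_i$ and $y_i$, so that $\dim W^\perp\ge N+1$.

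We first move the points into the interior of the ball. The matrices $B_x=X(X\T X)^{-1}$ and $B_y=Y(Y\T Y)^{-1}$ map $\RR^N$ into $W$, have norm less than $1/2$, and satisfy
\[
B_x\T x_i=B_y\T y_i=t_ie_i.
\]
Take $B=B_x$ and $m_i=(I-B_xB_x\T)x_i=x_i-t_iB_xe_i$. Then $m_i\T(I-B_xB_x\T)^{-1}m_i=m_i\cdot x_i=1-t_i^2$, so \eqref{eq:adm} holds. The same is true with $y$ in place of $x$. With
\[
a_i=x_i-2t_iB_xe_i,\qquad b_i=y_i-2t_iB_ye_i,
\]
Lemma~\ref{lem:move}(a) gives
\begin{equation}\label{eq:ends}
\sum_i|h_i(x_i)-h_i^W(a_i)|\le N\kappa,\qquad\sum_i|h_i(y_i)-h_i^W(b_i)|\le N\kappa.
\end{equation}

Next we join $a_i$ to $b_i$. We have $a_i-b_i=t_iLe_i$, where $L=V-2B_x+2B_y$ and $\|L\|\le42$. Since $B_y\T x_i=t_ie_i+t_iB_y\T Ve_i$ has length at most $21t_i$,
\[
\|L\T x_i\|\le(320+2+42)\,t_i=364\,t_i.
\]
Moreover, $\|a_i-x_i\|\le t_i$ and $\|a_i\|^2=1-4t_i^2+4t_i^2\|B_xe_i\|^2$. Thus the point $a=a_i$ satisfies
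\begin{equation}\label{eq:segment}
\|a\|^2\le1-3t_i^2,\qquad\|L\T a\|\le406\,t_i.
\end{equation}
The same holds for $b_i$ by symmetry, and then on the whole segment $[a_i,b_i]$ by convexity. Let $B=L/400$. For $a$ in this segment, the identity $(I-BB\T)^{-1}=I+B(I-B\T B)^{-1}B\T$ and \eqref{eq:segment} give
\[
a\T(I-BB\T)^{-1}a\le\|a\|^2+\frac{(406/400)^2}{1-(42/400)^2}\,t_i^2\le\|a\|^2+2t_i^2\le1-t_i^2.
\]
Divide each segment into $200$ equal pieces, so that each piece has increment $2t_iBe_i$. For every $l$, the midpoints of the $l$-th pieces satisfy \eqref{eq:adm}. We apply Lemma~\ref{lem:move}(a) $200$ times and add \eqref{eq:ends}, which gives
\[
\sum_{i=1}^N|h_i(x_i)-h_i(y_i)|\le202N\kappa.
\]
This contradicts the choice of the pairs and proves \eqref{eq:eta}.

\medskip
\noindent\textbf{Step 2: The limit $\eta\to0$.}
Enlarging $E_\eta$ preserves \eqref{eq:eta}, so assume $\dim E_\eta=2M$. Choose $\eta_j\to0$ such that the projections $P_j$ onto $E_j=E_{\eta_j}$ converge to the projection onto a subspace $E$ of dimension $2M$.

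Let $h\in\mc H$ and let $x\ne y$ be unit vectors with $P_Ex=P_Ey$. Then $\|P_Ex\|<1$. The spheres $\{x':\|x'\|=1,\ P_jx'=P_jx\}$ have a fixed positive dimension, and their radii have a positive limit. So the proportion of the $j$-th sphere within distance $\eta_j$ of $x$ tends to zero. On the remaining part, \eqref{eq:eta} applies. Since $h$ is bounded,
\[
\limsup_{j\to\infty}|h(x)-h^{E_j}(P_jx)|\le202\kappa,
\]
and the same holds for $y$. The points $P_jx$ and $P_jy$ have the same limit, of norm less than one. Hence Lemma~\ref{lem:move}(b) gives $|h^{E_j}(P_jx)-h^{E_j}(P_jy)|\le\kappa$ for large $j$. Altogether $|h(x)-h(y)|\le405\kappa$. Choosing $h=\rho(f(r\,\cdot),f(ry))$, we conclude that $\rho(f(rx),f(ry))\le405\kappa$ for every $r>0$. \qed

\section{Application to Classes of Test Functions}\label{sec:class}

\begin{assu}[rotation invariance]\label{as:rot}
$\Phi$ is a class of real Borel functions on $\RR^d$, and $f\circ U\in\Phi$ for all $f\in\Phi$ and $U\in O(d)$.
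\end{assu}

This holds for the unit ball of any reproducing kernel Hilbert space whose kernel is invariant under simultaneous rotation of its arguments. It also holds for the Barron ball
\[
\mc B_1=\Big\{x\mapsto\int_{\mathbb S^d}(\omega\cdot x+b)_+\ud\tau(\omega,b):\ \|\tau\|_{TV}\le1\Big\},
\]
which satisfies \eqref{eq:rad} with $A_3=2$ \cite[Section 3.2]{hhl}.

We use the convention of \cite{hhl} for the fat-shattering dimension $\vc(\Phi,\gamma)$. It is the largest number of points $x^i$ admitting levels $\ell_i$ such that every pattern of the alternatives $f(x^i)\le\ell_i$ and $f(x^i)>\ell_i+\gamma$ is realized by some $f\in\Phi$.

\begin{thm}\label{thm:class}
Let $\Phi$ satisfy Assumption~\ref{as:rot} and let $f\in\Phi$.
\begin{enumerate}
\item[(a)] For every $n\ge1$ there is a subspace $E$ with
\[
\dim E\le11000\,n,\qquad\osc_E(f)\le810\sup_{\mc X}\Rad_n(\Phi,\mc X).
\]
\item[(b)] If $\Phi$ satisfies \eqref{eq:rad}, then for every $k\ge1$ the estimate \eqref{eq:main} holds with $\dim E\le k$ and $\Lip(g)\le\Lip(f)$.
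\item[(c)] For every $\gamma>0$ there is a subspace $E$ with $\dim E\le C\vc(\Phi,\gamma)$ and $\osc_E(f)\le810\gamma$.
\item[(d)] The rate in (b) is optimal. If $d\ge2k+2$, there is a function in $\mc B_1$ whose uniform distance on the unit sphere from every $g\circ\pi_E$ with $\dim E\le k$ is at least $(8\pi(k+1))^{-1/2}$.
\end{enumerate}
\end{thm}

\begin{proof}
For claim (a), take an $n$-cube and let $x^i=c_i+u_i$. Given the signs $\xi$, use \eqref{eq:Us} to choose a rotation $U$ such that $f(Ux^i)$ is the larger of the two values $f(c_i\pm u_i)$ when $\xi_i=1$, and the smaller one when $\xi_i=-1$. Then
\[
\Rad_n(\Phi,\mc X)\ge\frac1{2n}\sum_{i=1}^n|f(c_i+u_i)-f(c_i-u_i)|.
\]
So $\kappa_n(f)\le2\sup_{\mc X}\Rad_n(\Phi,\mc X)$, and Theorem~\ref{thm:cube} applies.

For claim (b), let $w(x)=\sqrt{1+\|x\|^2}$. The case $n=1$ of \eqref{eq:rad} gives $|\varphi|\le A_3w$ for all $\varphi\in\Phi$. Fix $x^1,\dots,x^n$ and apply \eqref{eq:rad} to the list in which $x^i$ is repeated $K_i=\lceil K/w(x^i)^2\rceil$ times. The sum $S_i$ of the signs attached to $x^i$ has the law of $\xi_i|S_i|$, with $\xi_i$ an independent sign. By Jensen's inequality,
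\[
\EE\sup_{\varphi\in\Phi}\Big|\sum_{i=1}^n\xi_i\,\EE|S_i|\,\varphi(x^i)\Big|\le A_3\Big(\sum_{i=1}^nK_iw(x^i)^2\Big)^{1/2}.
\]
Divide by $\sqrt K$ and let $K\to\infty$. Since $\EE|S_i|/\sqrt K\to\sqrt{2/\pi}/w(x^i)$, we obtain
\[
\Rad_n(\Phi/w,\mc X)\le\sqrt{\pi/2}\,A_3/\sqrt n.
\]
The class $\Phi/w$ satisfies Assumption~\ref{as:rot}. If $k\ge11000$, claim (a) with $n=\lfloor k/11000\rfloor$ gives $\osc_E(f/w)\le CA_3/\sqrt k$. For smaller $k$ this bound holds with $E=\{0\}$, because $|f/w|\le A_3$. As $w(x)$ depends only on $\|x\|$, the function $g$ in \eqref{eq:g} satisfies \eqref{eq:main}.

For claim (c), let $m=\vc(\Phi,\gamma)$, which we may assume finite. In any cube, the points $c_i+u_i$ with $|f(c_i+u_i)-f(c_i-u_i)|>\gamma$ are shattered, by \eqref{eq:Us}. So there are at most $m$ of them. If $m=0$, then $E=\{0\}$ works. Otherwise, equip $\RR$ with the metric $\rho(a,b)=\min\{|a-b|,1000\gamma\}$ and take $N=1000m$. Then $\kappa_N(f)\le\gamma+1000\gamma m/N=2\gamma$. Theorem~\ref{thm:cube} bounds the oscillation in this metric by $810\gamma$. This is below the truncation level, so the same bound holds in the usual metric.

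For claim (d), let $G$ be a standard Gaussian vector. For any matrix $S$ we have $\|Sx\|=\sqrt{2\pi}\,\EE(S\T G\cdot x)_+$ and $\EE\|S\T G\|\le\|S\|_F$. Therefore
\begin{equation}\label{eq:norm}
\|S\|_F\le1\quad\Longrightarrow\quad\|Sx\|/\sqrt{2\pi}\in\mc B_1.
\end{equation}
Take $S=P_F/\sqrt{k+1}$ with $\dim F=k+1$. If $\dim E\le k$, there are unit vectors $x\in F\cap E^\perp$ and $y\in F^\perp\cap E^\perp$. They satisfy $\pi_E(x)=\pi_E(y)$, and the values of the function at these points differ by $(2\pi(k+1))^{-1/2}$.
\end{proof}

\begin{rem}
Claims (a) and (c) apply on a ball centered at the origin, after multiplying the class by the indicator of the ball. In particular, any dimension-free rate $n^{-\alpha}$ for the Rademacher complexity on the ball yields the rate $k^{-\alpha}$ of approximation.
\end{rem}

\begin{rem}
If the functions in claim (b) are $A_1$-Lipschitz, as in \cite{hhl}, then integrating \eqref{eq:main} gives
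\[
\rmD_\Phi(\mu,\nu)\le A_1\sup_{\dim E\le k}\mc W_1\big((\pi_E)_\#\mu,(\pi_E)_\#\nu\big)+\frac{CA_3}{\sqrt k}\int\sqrt{1+\|x\|^2}\ud(\mu+\nu).
\]
The mean-field results of \cite[Sections 4 and 5]{hhl} assume coefficients that are Lipschitz in $\rmD_\Phi$. For an invariant class, such coefficients therefore depend on the population only through the laws of the variables $\pi_E(x)$ with $\dim E\le k$, up to an error $O(k^{-1/2})$.
\end{rem}

\section{Application to Rotation-Invariant Learning}\label{sec:learn}

We now drop uniform convergence and consider a single Borel target $f:\RR^d\to\mc Y$. A learning rule assigns to the data $Z=((x^l,f(x^l)))_{l=1}^n$ and a test point $x$ a possibly random prediction $\mc A(Z,x)\in\mc Y$. Its \emph{worst-case risk} is
\[
\sup_\mu\ \EE\,\rho\big(\mc A(Z,x^0),f(x^0)\big),
\]
where $x^0,x^1,\dots,x^n$ are independent with law $\mu$, and $\mu$ ranges over the finitely supported probability measures.

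\begin{assu}[invariance of the rule]\label{as:rule}
If $U\in O(d)$ fixes the training inputs $x^1,\dots,x^n$, then $\mc A(Z,Ux)$ and $\mc A(Z,x)$ have the same law for every $x$.
\end{assu}

This is weaker than the usual invariance under a simultaneous rotation of the training and test inputs. It covers kernel methods with invariant kernels. It also covers gradient descent on fully connected networks of any depth and width, when the first layer has an isotropic Gaussian initialization \cite{ng,lza}. The rule is allowed to depend on $f$.

\begin{thm}\label{thm:learn}
Let $n\ge1$.
\begin{enumerate}
\item[(a)] If a rule satisfying Assumption~\ref{as:rule} has worst-case risk at most $\eps$ with $n$ samples, then there is a subspace $E$ with
\[
\dim E\le22000\,n,\qquad\osc_E(f)\le1620\,\eps.
\]
\item[(b)] Let $A\subset\RR^d$ be a Borel set. Assume either that $\{UA:U\in O(d)\}$ has VC dimension at most $n$, or that a rule satisfying Assumption~\ref{as:rule} learns $\mathbf 1_A$ from $n$ samples with worst-case risk at most $1/2000$. Then $A$ coincides with a rotation-invariant set outside a subspace of dimension at most $Cn$.
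\end{enumerate}
\end{thm}

\begin{proof}
For claim (a), take an $N$-cube with $N=2n$. Draw $s\in\{-1,1\}^N$ and indices $i_0,\dots,i_n\in\{1,\dots,N\}$ uniformly and independently, and put $x^l=c_{i_l}+s_{i_l}u_{i_l}$. Given $s$, these points are independent with a common finitely supported law. So the expected error is at most $\eps$.

Given $i_0=i$, the index $i$ is absent from $i_1,\dots,i_n$ with probability $(1-1/N)^n\ge1/2$. On this event, condition on all indices and on all signs except $s_i$. The data are then fixed. The reflection along $u_i$ fixes the training inputs and exchanges the two possible test points, so the prediction has the same law at both. By the triangle inequality, the conditional expected error is at least $\frac12\rho(f(c_i+u_i),f(c_i-u_i))$. Averaging over $i$ gives $\kappa_{2n}(f)\le4\eps$, and Theorem~\ref{thm:cube} applies.

For claim (b), let $f=\mathbf 1_A$. Under the first hypothesis, \eqref{eq:Us} shows that at most $n$ pairs of a cube carry two different labels, so $\kappa_N(f)\le1/500$ for $N=500n$. Under the second, we have just shown the same bound for $N=2n$. If $d\le11002N$, the subspace $\RR^d$ works. Otherwise Theorem~\ref{thm:cube} gives a subspace $E$ with $\dim E^\perp\ge N+1$ and $\osc_E(f)<1$, hence $\osc_E(f)=0$.

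Fix $r>0$ and let $h(x)=f(rx)$. Then $h(x)=h^E(P_Ex)$ on the unit sphere, and $h^E$ takes only the values $0$ and $1$. By Lemma~\ref{lem:move}(b), $h^E$ is locally constant on the open unit ball of $E$, and so it is constant there. Thus $f$ is constant on $\{\|x\|=r\}\setminus E$ for every $r$.
\end{proof}

\begin{rem}
For one given $\mu$, an approximation in $L^1(\mu)$ along a subspace of dimension $n$ is to be expected, since the span of the sample is such a subspace. The content of claim (a) is that one subspace serves all distributions and that the error is uniform, at the cost of absolute constants only.

A proper subspace has Lebesgue measure zero. So claim (b) forces $n\ge d/C$ for every set that is not almost everywhere radial. At constant accuracy, this extends the lower bound of \cite{ng} from a half-space to all such sets. The linear bound in (b) cannot be improved, since the rotations of a subspace of dimension $n<d$ have VC dimension $n$.
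\end{rem}

\section{Classes Stable Under Contractions}

The condition \eqref{eq:rad} is meant to hold in all dimensions with one constant. When the classes in different dimensions are compatible, the approximation error and the radial variable both disappear.

\begin{assu}[stability under contractions]\label{as:con}
For each $m\ge1$, $\Phi_m$ is a class of functions on $\RR^m$ satisfying \eqref{eq:rad}, with $A_3$ independent of $m$. If $f\in\Phi_d$ and $T:\RR^m\to\RR^d$ is linear with $\|T\|\le1$, then $f\circ T\in\Phi_m$.
\end{assu}

The Barron balls have this property, by the positive homogeneity of $t\mapsto t_+$.

\begin{thm}\label{thm:factor}
\leavevmode
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:con}, for every $f\in\Phi_d$ there are a matrix $S\succeq0$ and a function $g$ such that
\[
f(x)=g(Sx),\qquad\Lip(g)\le1,\qquad\|S\|_F\le A_3.
\]
\item[(b)] Conversely, let $f(x)=g(Sx)$ with $S\succeq0$, $\Lip(g)\le1$ and $g(0)=0$. Then the classes $\{f\circ T:\|T\|\le1\}$ satisfy Assumption~\ref{as:con} with $A_3=2\sqrt2\tr S$.
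\end{enumerate}
\end{thm}

\begin{proof}
For claim (a), take finitely many pairs $(x_i,y_i)$, and put $v_i=x_i-y_i$ and $\delta_i=f(x_i)-f(y_i)$. We first show that
\begin{equation}\label{eq:summing}
\sum_i\delta_i^2\le A_3^2\Lambda,\qquad\Lambda:=\Big\|\sum_iv_iv_i\T\Big\|.
\end{equation}
We may assume that all $\delta_i$ are positive. Fix $\theta\in(0,1)$, let $K_i=\lceil K\delta_i\rceil$, and let $(e_{il})$, $1\le l\le K_i$, be the coordinate basis of $\RR^{\sum_iK_i}$. The matrix $B$ defined by $Be_{il}=v_i/\sqrt{K_i\Lambda}$ satisfies $BB\T=\Lambda^{-1}\sum_iv_iv_i\T$, so it has norm one. For signs $\xi=(\xi_{il})$, define
\[
z^{il}=\Big(\frac{x_i+y_i}{2\sqrt{1-\theta^2}},\ \frac{\sqrt{K_i\Lambda}}{2\theta}\,e_{il}\Big),\qquad T_\xi(x,a)=\sqrt{1-\theta^2}\,x+\theta B\operatorname{diag}(\xi)\,a.
\]
Then $T_\xi T_\xi\T=(1-\theta^2)I+\theta^2BB\T\preceq I$. Moreover, $T_\xi z^{il}$ equals $x_i$ if $\xi_{il}=1$ and $y_i$ if $\xi_{il}=-1$. Applying \eqref{eq:rad} at the points $z^{il}$ gives
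\[
\frac12\sum_iK_i\delta_i=\EE\sum_{i,l}\xi_{il}f(T_\xi z^{il})\le A_3\Big(O(K)+\frac{\Lambda}{4\theta^2}\sum_iK_i^2\Big)^{1/2}.
\]
Divide by $K$, let $K\to\infty$, and then let $\theta\to1$. This proves \eqref{eq:summing}.

The rest is Pietsch's domination argument \cite{pietsch}, which was adapted to Lipschitz maps in \cite{fj}. Let $\mc M=\{\Omega\succeq0:\tr\Omega\le A_3^2\}$. By repeating pairs and passing to the limit, \eqref{eq:summing} yields
\[
\max_{\Omega\in\mc M}\sum_ip_i\big(v_i\T\Omega v_i-\delta_i^2\big)\ge0
\]
for every probability vector $p$. By the minimax theorem, a single $\Omega\in\mc M$ satisfies $\delta_i^2\le v_i\T\Omega v_i$ for all $i$. Since $\mc M$ is compact, a single $\Omega$ does so for all pairs of points of $\RR^d$. With $S=\Omega^{1/2}$, this reads $|f(x)-f(y)|\le\|Sx-Sy\|$. So $g(Sx)=f(x)$ defines a 1-Lipschitz function on the range of $S$, which we extend by orthogonal projection.

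For claim (b), we use the vector contraction inequality \cite{maurer}: for a 1-Lipschitz function $g$ and any class of vector-valued maps $F=(F_j)_j$,
\[
\EE\sup_F\sum_i\xi_ig(F(z^i))\le\sqrt2\,\EE\sup_F\sum_{i,j}\xi_{ij}F_j(z^i).
\]
Work in a basis in which $S=\operatorname{diag}(s_j)$, and take $F=ST$. The right side is at most
\[
\sqrt2\sum_js_j\,\EE\Big\|\sum_i\xi_{ij}z^i\Big\|\le\sqrt2\,\tr S\,\Big(\sum_i\|z^i\|^2\Big)^{1/2}.
\]
The class contains the zero function, so inserting the absolute value of \eqref{eq:rad} costs at most a factor of two.
\end{proof}

\begin{rem}
The constant in claim (a) is attained by the linear functions of norm one, for which $A_3=1$. The Frobenius norm cannot be strengthened either. Indeed, by \eqref{eq:norm}, every $S$ with $\|S\|_F\le1$ occurs in the Barron ball up to a fixed factor, and $\|Sx\|=g(S'x)$ with $\Lip(g)\le1$ forces $\|S'x\|\ge\|Sx\|$. Claim (a) also shows that the Lipschitz bound assumed in \cite{hhl} is automatic under Assumption~\ref{as:con}.
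\end{rem}

Paty and Cuturi \cite{pc} introduced the subspace robust Wasserstein distance, whose rank-one version is
\[
\mc S(\mu,\nu)=\inf_\gamma\Big\|\int(x-y)(x-y)\T\ud\gamma(x,y)\Big\|^{1/2}=\max_{S\succeq0,\ \|S\|_F\le1}\mc W_2(S_\#\mu,S_\#\nu).
\]
The infimum runs over the couplings of $\mu$ and $\nu$, and the second equality is their minimax formula. Replacing the operator norm by the trace gives $\mc W_2$, which can be $\sqrt d$ times larger.

\begin{thm}\label{thm:srw}
Let $\rmD^*(\mu,\nu)$ be the supremum of $\rmD_{\Phi_d}(\mu,\nu)$ over all families that satisfy Assumption~\ref{as:con} with $A_3=1$ and for which $\rmD_{\Phi_d}$ is a metric.
\begin{enumerate}
\item[(a)] If $\mu$ and $\nu$ have finite second moments, then $\rmD^*(\mu,\nu)\le\mc S(\mu,\nu)$.
\item[(b)] If $\mu$ and $\nu$ are supported in the unit ball, then $\rmD^*(\mu,\nu)\ge\mc S(\mu,\nu)^3/200$.
\end{enumerate}
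\end{thm}

\begin{proof}
For claim (a), write $f=g\circ S$ as in Theorem~\ref{thm:factor}(a). Then $|\int f\ud(\mu-\nu)|\le\mc W_1(S_\#\mu,S_\#\nu)\le\mc S(\mu,\nu)$.

For claim (b), let $s=\mc S(\mu,\nu)>0$ and let $S$ attain the maximum above. Define $S'$ by setting to zero the eigenvalues of $S$ that are at most $s/4$. Then $\tr S'\le4/s$ and $\|S-S'\|\le s/4$, so $\mc W_2(S'_\#\mu,S'_\#\nu)\ge s/2$. Both image measures lie in the unit ball, where $\mc W_2^2\le2\mc W_1$. By Kantorovich duality, there is a 1-Lipschitz function $g$ with $g(0)=0$ such that $f=g\circ S'$ satisfies $\int f\ud(\mu-\nu)\ge s^2/8$. Put
\[
\Phi_m=\Big\{\frac{s}{16\sqrt2}\,f\circ T:\ T:\RR^m\to\RR^d,\ \|T\|\le1\Big\}\cup\frac14\mc B_1.
\]
Each of the two parts satisfies \eqref{eq:rad} with constant $1/2$, the first by Theorem~\ref{thm:factor}(b). So Assumption~\ref{as:con} holds with $A_3=1$. The second part makes $\rmD_{\Phi_d}$ a metric, and the first gives $\rmD_{\Phi_d}(\mu,\nu)\ge s^3/(128\sqrt2)\ge s^3/200$.
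\end{proof}

\section{Conclusion}

We have shown that, under rotation invariance, dimension-free estimation forces low-dimensional linear structure, apart from dependence on the norm. The number of directions is at most proportional to the sample size, and the uniform error is at most proportional to the statistical error. This holds for the test classes of \cite{hhl} that are invariant, and for individual targets learned by invariant algorithms. For classes stable under contractions, the structure is an exact factorization with the optimal constant.

The results have limits that suggest further work. Theorem~\ref{thm:cube} carries information only when the dimension exceeds a constant multiple of the sample size, so it says nothing about sample sizes that grow faster than $d$. Theorem~\ref{thm:learn} assumes a guarantee for all input distributions. Theorem~\ref{thm:factor} leaves a gap between the necessary Frobenius condition and the sufficient trace condition, and we do not know the best exponent in Theorem~\ref{thm:srw}(b). It would also be useful to have inverse theorems for smaller symmetry groups, such as those of convolutional networks.

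\end{document}
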